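\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}

\title{\LARGE \bf The Least Gain in Harmonic Pole Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a harmonic state feedback must be in order to assign prescribed poles in the closed left half plane. For every controllable real linear periodic system, the least operator norm of the gain is asymptotic, for large decay rates, to the largest ratio between a partial sum of the decay rates and the corresponding partial sum of the time-averaged singular values of the input matrix. The assignment is exact, and gains with finitely many harmonics suffice. The cost is thus linear in the decay rates and, to first order, independent of the state matrix. For constant single-input systems with at least two states, a nonresonant period and decay rates of comparable size, we also find the second term. It is logarithmic, and the remainder is bounded.
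\end{abstract}

\section{Introduction}
Harmonic modeling replaces a Linear Time Periodic (LTP) system with $n$ states by a time invariant system of infinite dimension \cite{Blin}, whose poles form $n$ vertical progressions $\lambda_i+j\omega\mathbb{Z}$ \cite{RDLyap}. Riedinger and Daafouz \cite{RD} move these progressions with a Toeplitz gain $\mathcal{K}=\mathcal{G}\mathcal{P}^{-1}$, where $\mathcal{G}$ is a free parameter and $\mathcal{P}$ solves a Sylvester equation. They show that a poor parameter makes $\mathcal{K}$ unbounded, and they propose a choice that keeps it bounded for particular poles. We ask the quantitative question: how small can $\|\mathcal{K}\|_{\ell^2}$ be, once the poles are given?

The existence of a periodic gain with prescribed multipliers goes back, for smooth coefficients, to Brunovsk\'y \cite{Brunovsky}, who used short pulses (see also \cite{Sieber}). In discrete time, the norm of a periodic gain is minimized numerically in \cite{Varga}, and it is bounded in \cite{Babiarz} for small displacements of the exponents. For large decay rates and constant feedback, Quan and Wang \cite{Quan} recently found the sharp order of the overshoot, with no constraint on the gain. Constant gains are expensive. If $A$ and $B$ are constant and $B$ has rank $r$, then $\det(A-BK)$ has degree at most $r$ in $K$, so a decay rate $\alpha$ requires a gain of order at least $\alpha^{n/r}$. We have not found the asymptotics of the least periodic gain in the literature, even for constant plants.

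Let $\alpha_1\ge\dots\ge\alpha_n\ge0$ be the desired decay rates and let $\bar\sigma_1\ge\dots\ge\bar\sigma_n$ be the time averages of the singular values of $B(t)$. For every controllable LTP system, we prove that the least gain is
\[
(1+o(1))\max_{1\le k\le n}\frac{\alpha_1+\dots+\alpha_k}{\bar\sigma_1+\dots+\bar\sigma_k}
\qquad(\alpha_1\to\infty).
\]
The input matrix is only assumed to be bounded and measurable. It may change rank or vanish on intervals, and controllability may take several periods.

The idea of sharing a negative trace among all the exponents comes from stabilization by noise and by rotation \cite{ACW,CDI}. There, large skew-symmetric terms are added freely to the dynamics. Here every term must pass through $B(t)$ and counts toward the gain. We use Brunovsk\'y's pulse and Heymann's reduction to one input \cite{Heymann}. The new step is to show that the pulse can be kept bounded however far the poles are moved.

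Section II sets up the problem. Section III proves the formula above, and then finds the next term for constant single-input plants, for nonresonant periods and comparable decay rates. Section IV gives examples, compares the result with the explicit design of \cite{RD} and states what remains open.

{\bf Notation:} A prime denotes transposition, $j^2=-1$, and $Id$ is the identity. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$ for the singular values of $S$, completed by zeros. The $k$-th exterior power $\wedge^kS$ has norm $\sigma_1(S)\cdots\sigma_k(S)$. Linear forms are written as rows.

\section{Preliminaries and problem formulation}
Let $A\in L^2([0\ T],\R^{n\times n})$ and $B\in L^\infty([0\ T],\R^{n\times m})$ be $T$-periodic, and let $\omega:=2\pi/T$. The system
\begin{equation}\label{ltp}
\dot x(t)=A(t)x(t)+B(t)u(t)
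\end{equation}
has the harmonic model $\dot X=(\mathcal{A}-\mathcal{N})X+\mathcal{B}U$ \cite{Blin}. Here $\mathcal{A}$ and $\mathcal{B}$ are the block Toeplitz matrices of Fourier coefficients, and $\mathcal{N}:=Id\otimes\mathrm{diag}(j\omega k,\ k\in\mathbb{Z})$.

A \emph{gain} is a real, bounded, $T$-periodic matrix function $K$, used as $u=-K(t)x$. Its Toeplitz matrix satisfies $\|\mathcal{K}\|_{\ell^2}=\|K\|_{L^\infty}$ \cite[Theorem 2]{RD}. The spectrum of $\mathcal{A}-\mathcal{N}-\mathcal{B}\mathcal{K}$ is $\bigcup_i(\lambda_i+j\omega\mathbb{Z})$, where $e^{\lambda_1T},\dots,e^{\lambda_nT}$ are the eigenvalues, with multiplicities, of the monodromy matrix of $A-BK$ \cite[Section IV]{RDLyap}. We then say that $K$ \emph{assigns} $\Lambda:=(\lambda_1,\dots,\lambda_n)$. These two facts allow us to work in the time domain.

Let $\Phi$ be the transition matrix of $A$. For a time $t$ and an interval $J$, put
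\[
B_t(s):=\Phi(t,s)B(s),\quad R(t,J):=\im\int_JB_tB_t'\,ds.
\]
Thus $R(t,J)$ is the smallest subspace that contains $\im B_t(s)$ for almost every $s\in J$.

\begin{definition}
System \eqref{ltp} is controllable if no nonzero solution of $\dot\psi=-A'\psi$ satisfies $B'\psi=0$ a.e.\ on $\R$. Equivalently, $\R^n$ is the only $\Phi(T,0)$-invariant subspace containing $R(0,[0\ T])$.
\end{definition}

The exact controllability assumed in \cite{RD} implies this property, since an uncontrollable Floquet mode gives an eigenvector of $(\mathcal{A}-\mathcal{N})^*$ in $\ker\mathcal{B}^*$.

\begin{definition}
A list $\Lambda$ is admissible if $\mathrm{Re}\,\lambda_i\le0$ for all $i$, the polynomial $\prod_i(z-e^{\lambda_iT})$ is real, and $\prod_ie^{\lambda_iT}>0$. Its decay rates $\alpha_i:=-\mathrm{Re}\,\lambda_i$ are numbered in nonincreasing order.
\end{definition}

The last two conditions hold for any real closed loop. Our problem is to estimate, for admissible $\Lambda$,
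\[
\gamma(\Lambda):=\inf\{\|\mathcal{K}\|_{\ell^2}:K\text{ assigns }\Lambda\}.
\]
We compare it with
\[
\nu(\Lambda):=\max_{k\le n}\frac{\sum_{i\le k}\alpha_i}{\sum_{i\le k}\bar\sigma_i},
\quad
\bar\sigma_i:=\frac1T\int_0^T\sigma_i(B(t))\,dt.
\]
Controllability ensures that $\bar\sigma_1>0$.

\section{Main result}
The construction is carried out in reversed time, so that the closed loop has to expand. During almost the whole period, the gain expands along the singular directions of $B(t)$. One pulse then sets the characteristic polynomial. The size of this pulse is governed by
\[
D(\Psi,b):=\det(b,\Psi b,\dots,\Psi^{n-1}b),
\]
where $\Psi$ is the monodromy matrix without the pulse and $b$ is the direction of the pulse.

Write $\adj(zId-\Psi)b=\sum_{k=0}^{n-1}w_kz^{n-1-k}$. Then $w_0=b$, and $w_k-\Psi^kb$ is a combination of $b,\dots,\Psi^{k-1}b$. Hence
\begin{equation}\label{adj}
D(\Psi,b)=\det(w_0,\dots,w_{n-1}).
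\end{equation}
If $\Psi=S+v\xi$, the adjugate is affine in the row $\xi$. So \eqref{adj} shows that $D$ has degree at most $n-1$ in $\xi$.

\subsection{Pole placement by a bounded correction}

\begin{proposition}\label{corr}
For every $C\ge1$ there is $C_1=C_1(n,C)$ with the following property. Let $\Gamma_1,\dots,\Gamma_n>0$, and let $\Psi$ and $b$ be real with $|b|\le C$ and
\begin{gather}
\|\wedge^k\Psi\|\le C\Gamma_k\ \ (k\le n),\qquad\det\Psi\ge\Gamma_n/C,\label{h1}\\
|D(\Psi,b)|\ge\Gamma_1\cdots\Gamma_{n-1}/C.\label{h2}
\end{gather}
Let $f(z)=z^n+f_1z^{n-1}+\dots+f_n$ be real with
\begin{equation}\label{h3}
|f_k|\le C\Gamma_k,\qquad(-1)^nf_n=\Gamma_n.
\end{equation}
If $|\tilde b-b|\le1/C_1$, then $\zeta\mapsto\det(zId-\Psi(Id+\tilde b\zeta))$ is an affine bijection from real rows onto real monic polynomials of degree $n$. The preimage of $f$ satisfies
\begin{equation}\label{zeta}
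|\zeta|\le C_1,\qquad1+\zeta\tilde b\ge1/C.
\end{equation}
\end{proposition}
\begin{proof}
The coefficient of $z^{n-k}$ in the characteristic polynomial of $\Psi(Id+b\zeta)$ is
\[
(-1)^k\tr\wedge^k\Psi-\zeta\Psi w_{k-1}.
\]
It also equals $(-1)^k\tr(\wedge^k\Psi\cdot\wedge^k(Id+b\zeta))$. So the bilinear form $(\zeta,b)\mapsto\zeta\Psi w_{k-1}$ has norm $O(\Gamma_k)$.

The matrix with columns $\Psi w_{k-1}/\Gamma_k$ is therefore linear in $b$, with norm $O(|b|)$. By \eqref{adj}, \eqref{h1} and \eqref{h2}, its determinant has modulus at least $C^{-2}$. Its inverse is thus bounded on a neighborhood of $b$ of fixed size. After division by $\Gamma_k$, the equations for $\zeta$ have bounded right-hand sides, so $\zeta$ is bounded. Finally, $1+\zeta\tilde b=\Gamma_n/\det\Psi\ge1/C$.
\end{proof}

The difficulty is to obtain \eqref{h2}. We do so by removing one dominant mode at a time. Below, $\X_p$, $p\in\mathbb{Z}/N\mathbb{Z}$, are real spaces of dimension $n$, the maps $S_p:\X_{p-1}\to\X_p$ are linear, and $\Psi:=S_N\cdots S_1$.

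\begin{proposition}\label{defl}
Let $n\ge2$ and $0\ne v_p\in\X_p$. For $\ell\ge1$ indices, called active, let
\[
S_p=S_p^0+\tau v_p\eta_p,\qquad\eta_pv_{p-1}=1.
\]
For the other indices, let $S_p=S_p^0$ satisfy $S_pv_{p-1}=v_p$. Let $\pi_p$ be the projection onto $\bar\X_p:=\X_p/\R v_p$, and define
\begin{itemize}
\item for active $p$: $\psi_{p-1}:=\eta_p$, and $\bar S_p:\bar\X_{p-1}\to\bar\X_p$ induced by $S_p^0(Id-v_{p-1}\eta_p)$;
\item otherwise: $\psi_{p-1}:=\psi_pS_p$, and $\bar S_p$ induced by $S_p$.
\end{itemize}
Give $\bar\X_0$ the determinant $\det(\cdot,\dots,\cdot,v_0)$ and put $\bar\Psi:=\bar S_N\cdots\bar S_1$. Then
\begin{equation}\label{lim}
\lim_{\tau\to\infty}\tau^{-\ell(n-1)}D(\Psi,b)=(\psi_0b)\,D(\bar\Psi,\pi_0b).
\end{equation}
\end{proposition}
\begin{proof}
Let $\Psi_p$ be the cyclic product based at $\X_p$. We have $\tau^{-\ell}\Psi_p\to v_p\psi_p$ and $\psi_pv_p=1$. For large $\tau$, the $\Psi_p$ thus share a simple eigenvalue $\mu\sim\tau^\ell$. The hyperplanes $\mathbb{H}_p:=\im(\Psi_p-\mu Id)$ tend to $\ker\psi_p$, and $S_p\mathbb{H}_{p-1}\subset\mathbb{H}_p$. Identify $\mathbb{H}_p$ with $\bar\X_p$ through $\pi_p$. Since $\pi_pS_p=\pi_pS_p^0$, the restriction of $S_p$ to $\mathbb{H}_{p-1}$ tends to $\bar S_p$.

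Write $b=cv+y$, where $\Psi v=\mu v$, $v\to v_0$ and $y\in\mathbb{H}_0$. Then $c\to\psi_0b$ and $\pi_0y\to\pi_0b$. Let $\chi$ be the characteristic polynomial of $\Psi$ on $\mathbb{H}_0$. Replacing the last column of $D$ by $\chi(\Psi)b=c\chi(\mu)v$ gives
\[
D(\Psi,b)=c\,\chi(\mu)\det(y,\dots,\Psi^{n-2}y,v).
\]
The coefficients of $\chi$ are bounded, so $\chi(\mu)\sim\tau^{\ell(n-1)}$.
\end{proof}

\begin{definition}
A cycle consists of isomorphisms $F_p:\X_{p-1}\to\X_p$, subspaces $R_p\subset\X_p$ and independent vectors $e_{p,1},\dots,e_{p,r_p}\in R_p$, where $r_p\ge0$. It is reachable if the only subspaces with $F_p\W_{p-1}+R_p\subset\W_p$ for all $p$ are $\W_p=\X_p$. Put
\[
S_p:=F_p+Q_p+\sum_{i\le r_p}e_{p,i}\xi_{p,i},
\]
where the linear maps $Q_p:\X_{p-1}\to R_p$ and the forms $\xi_{p,i}$ are variables. A vector $b\in\X_0$ is good if the polynomial $D(\Psi,b)$ contains a monomial that has degree $n-i$ in $\xi_{p,i}$ for all $(p,i)$.
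\end{definition}

\begin{proposition}\label{good}
In a reachable cycle, fix a basis of each $F_p^{-1}R_p$. After a cyclic shift of the indices, one of the basis vectors of $F_1^{-1}R_1$ is good.
\end{proposition}
\begin{proof}
The required degree in $\xi_{p,n}$ is zero. We may therefore discard the vectors $e_{p,n}$ and assume $r:=\max_pr_p<n$. We prove the following claim.

\emph{Claim.} In a reachable cycle, let $1\le q\le N$ satisfy $r_q=r$. Suppose that $r$-dimensional subspaces $\V_p\subset\X_p$, $q\le p\le N$, contain the $e_{p,i}$ and satisfy $\V_p=F_p\V_{p-1}$ for $p>q$. Then every $b\notin\V_N$ is good.

The claim implies the proposition. Choose $q$ with $r_q=r$, let $\V_q$ be the span of the $e_{q,i}$, and put $\V_p:=F_p\V_{p-1}$ for $q<p\le q+N$. If $R_p\subset\V_p$ for all these $p$, then $\V_{q+N}\supset R_q\supset\V_q$. The family is then periodic, which contradicts reachability. So there is a first $p>q$ with $R_p\not\subset\V_p$, and some basis vector of $F_p^{-1}R_p$ lies outside $\V_{p-1}$. Shift the indices so that $p-1$ becomes $N$.

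We prove the claim by induction on $r$, for all $n$ at once.

\emph{The case $r=0$.} Put $F:=F_N\cdots F_1$ and $R:=\sum_pF_N\cdots F_{p+1}R_p$. By reachability, no proper $F$-invariant subspace contains $R$. Following \cite{Heymann}, put $x_1:=b\ne0$ and, for $k<n$, choose $x_{k+1}\in Fx_k+R$ outside the span of $x_1,\dots,x_k$. This is possible, since otherwise that span would be $F$-invariant and contain $R$. Hence $D(\cdot,b)$ is not identically zero on $F+\mathrm{Hom}(\X_0,R)$. The identity
\[
\Psi-F=\sum_pF_N\cdots F_{p+1}Q_pS_{p-1}\cdots S_1
\]
shows that $(Q_p)\mapsto\Psi$ maps into this affine space and is a submersion at $0$. Its image has interior points, so $D(\Psi,b)$ is a nonzero polynomial.

\emph{The case $r\ge1$.} Call $p$ active if $r_p\ge1$. Put $v_p:=e_{p,1}$ for active $p$, and $v_p:=F_pv_{p-1}$ otherwise. Restrict the variables by
\begin{gather*}
Q_pv_{p-1}=0,\qquad\xi_{p,i}v_{p-1}=0\quad(i\ge2),\\
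\xi_{p,1}=\tau\eta_p,\qquad\eta_pv_{p-1}=1.
\end{gather*}
Proposition \ref{defl} applies. By \eqref{adj}, $D$ has degree at most $n-1$ in each $\xi_{p,1}$. So the left side of \eqref{lim} is the part of $D$ of degree exactly $n-1$ in every $\xi_{p,1}$, evaluated at $\xi_{p,1}=\eta_p$.

The maps $\bar S_p$ come from a cycle of dimension $n-1$. Fix forms $\eta_p^0$ with $\eta_p^0v_{p-1}=1$ and $\eta_p^0F_p^{-1}v_p\ne0$. The map $\bar F_p$ induced by $F_p(Id-v_{p-1}\eta_p^0)$ is then invertible. Put
\[
\bar R_p:=\pi_p(R_p+\R F_pv_{p-1}),\qquad\bar e_{p,i}:=\pi_pe_{p,i+1}.
\]
With $\eta_p:=\eta_p^0$ for inactive $p$, we have
\[
\bar S_p=\bar F_p+\bar Q_p+\sum_i\bar e_{p,i}\xi_{p,i+1},
\]
where $\bar Q_p$ is induced by $Q_p+F_pv_{p-1}(\eta_p^0-\eta_p)$. As the restricted variables vary, $\bar Q_p$ runs through all maps into $\bar R_p$, and the $\xi_{p,i+1}$ through all forms on $\bar\X_{p-1}$.

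This cycle is reachable. Suppose that $\bar F_p\bar\W_{p-1}+\bar R_p\subset\bar\W_p$ for all $p$. The preimage $\W_p$ of $\bar\W_p$ contains $R_p$, $F_pv_{p-1}$ and $F_p(Id-v_{p-1}\eta_p^0)\W_{p-1}$. So it contains $F_p\W_{p-1}$, and $\W_p=\X_p$.

Moreover, $v_p\in\V_p$ for $q\le p\le N$. Hence the spaces $\pi_p\V_p$ satisfy the assumptions of the claim with $r-1$, and $\pi_0b\notin\pi_0\V_N$. By induction, $D(\bar\Psi,\pi_0b)$ has a nonzero part of degree $(n-1)-(i-1)=n-i$ in every $\xi_{p,i}$ with $i\ge2$.

Finally, $\psi_0b=\eta_{p_1}S_{p_1-1}\cdots S_1b$, where $p_1$ is the first active index. This polynomial involves only the $Q_p$ and $\eta_{p_1}$. It is nonzero, as one sees by taking all $Q_p=0$. By \eqref{lim}, $b$ is good.
\end{proof}

\subsection{Realization in continuous time}
Fix a time $t$. The variable $y(s):=\Phi(t,s)x(s)$ satisfies $\dot y=B_tu$. Suppose that $Y$ is invertible on a compact interval, equals $Id$ at its left end, and satisfies $\dot Y=B_tH$ with $H$ bounded. Then
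\begin{equation}\label{gain}
K(s):=-H(s)Y(s)^{-1}\Phi(t,s)
\end{equation}
makes $Y$ the transition matrix of $y$. We say that $K$ \emph{realizes} the final value of $Y$. Formula \eqref{gain} is the local form of the relation $K=GP^{-1}$ of \cite{RD}.

The pulse is a first instance. Let $s_0$ be a Lebesgue point of $B_t$, let $|u_0|=1$ and $b:=B_t(s_0)u_0$. On $[s_0,s_0+\kappa]$ put
\[
b_\kappa(s):=\frac1\kappa\int_{s_0}^sB_tu_0,\qquad\tilde b:=b_\kappa(s_0+\kappa).
\]
As $\kappa\to0$, we have $\tilde b\to b$ and $b_\kappa(s)-\frac{s-s_0}{\kappa}\tilde b\to0$ uniformly. For small $\kappa$, every $\zeta$ satisfying \eqref{zeta} thus has $1+\zeta b_\kappa(s)\ge1/(2C)$. Take $Y:=Id+b_\kappa\zeta$ and $H:=u_0\zeta/\kappa$. Since $\zeta Y^{-1}=\zeta/(1+\zeta b_\kappa)$, we realize $Id+\tilde b\zeta$ with
\begin{equation}\label{pulse}
\|K(s)\|\le2CC_1\|\Phi(t,s)\|/\kappa.
\end{equation}

The next proposition realizes a whole ball of expanding maps at almost the least cost.

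\begin{proposition}\label{local}
Let $0<\epsilon\le1/10$ and let $t$ be a Lebesgue point of $B$. Write $B(t)=\hat E\Sigma V'$, where $\hat E$ and $V$ have $r$ orthonormal columns and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ lists the nonzero singular values. For all small $\delta>0$, the interval $I:=[t,t+\delta]$ splits into consecutive intervals $J^1,J^2,J^3$, and there are $h\ge(1-\epsilon)\delta$, $\rho>0$ and $C$, such that the following holds with $R:=R(t,I)$.
\begin{enumerate}
\item $R(t,J^1)=R$.
\item Let $M\ge0$, $g_1,\dots,g_r\in[0,M]$ and $L:=\mathrm{diag}(e^{g_i\sigma_ih})$. There is a matrix $E$ with $\im E\subset R$ and $\|E-\hat E\|\le\epsilon$ such that, whenever
\begin{equation}\label{ball}
\im Q\subset R,\ \ \|Q+E\hat E'\|\le\rho,\ \ \|Z-\hat E'\|\le\rho,
\end{equation}
the matrix $Id+Q+ELZ$ is realized on $J^2\cup J^3$ with $\|K\|\le\max\{(1+8\epsilon)M,C\}$. Its determinant is at least $4^{-n}\det L$.
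\end{enumerate}
If $r=0$, the terms containing $E$ or $Z$ are absent and $\det L=1$.
\end{proposition}
\begin{proof}
The subspace $R(t,[t,t+\delta])$ is monotone in $\delta$, so it is constant for small $\delta$. The set
\[
\Omega_0:=\{s:\|B_t(s)V\Sigma^{-1}-\hat E\|\le\epsilon/n\}
\]
has density one at $t$. Take $\delta$ so small that, in addition, $\Omega_0\cap I$ has measure greater than $(1-\epsilon)\delta$ and $\|\Phi(t,s)\|\le1+\epsilon$ on $I$. Take $J^1\cup J^2$ so short that $\Omega:=\Omega_0\cap J^3$ has measure $h\ge(1-\epsilon)\delta$. Then take $J^1$, of positive length, so short that $R(t,J^2)=R$. This is possible by continuity of the Gramian. Property 1) holds.

On $J^2$, let $W(s)$ be the integral of $B_tB_t'$ up to $s$, and let $W^+$ be the pseudoinverse of its final value. Let $Q_0$ be small with $\im Q_0\subset R$. Then $Y:=Id+W(s)W^+Q_0$ satisfies $\|Y-Id\|\le1/2$. So $Id+Q_0$ is realized with a bounded gain, and its determinant is at least $2^{-n}$.

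On $J^3$, let $h(s)$ be the measure of $\Omega\cap[t,s]$ and let $L(s):=\mathrm{diag}(e^{g_i\sigma_ih(s)})$. We can write
\[
\int_t^sB_tV\Sigma^{-1}\dot L=E(s)(L(s)-Id).
\]
Each column of $E(s)$ is a weighted mean over $\Omega$ of the same column of $B_tV\Sigma^{-1}$; if the weight vanishes, take the plain mean. So $\im E(s)\subset R$ and $\|E(s)-\hat E\|\le\epsilon$. For $\|\Xi-\hat E'\|\le\epsilon$, put
\begin{align*}
Y(s)&:=Id+E(s)(L(s)-Id)\Xi,\quad H:=V\Sigma^{-1}\dot L\,\Xi,\\
\Theta(s)&:=Id+(\Xi E(s)-Id)(Id-L(s)^{-1}).
\end{align*}
Then $\dot Y=B_tH$ and $\|\Theta-Id\|\le3\epsilon$. At every $s$ we have $Id+\Xi E(L-Id)=\Theta L$. Hence $\det Y=\det\Theta\det L\ge2^{-n}\det L$ and $\Xi Y=\Theta L\,\Xi$. It follows that
\[
HY^{-1}=\mathbf{1}_\Omega V\,\mathrm{diag}(g_i)\,\Theta^{-1}\Xi.
\]
The gain \eqref{gain} has norm at most $M(1+\epsilon)^2/(1-3\epsilon)\le(1+8\epsilon)M$.

Let $E$ be the final value of $E(s)$. Given \eqref{ball}, choose $Q_0:=Q+EZ$ and $\Xi:=Z(Id+Q_0)^{-1}$. Since $\|Q_0\|\le3\rho$, both choices are allowed for a small $\rho$ independent of the $g_i$. The realized matrix is
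\[
(Id+E(L-Id)\Xi)(Id+Q_0)=Id+Q+ELZ.
\]
\end{proof}

\subsection{The least gain}

\begin{theorem}\label{main}
Assume that system \eqref{ltp} is controllable.
\begin{enumerate}
\item For every admissible $\Lambda$,
\[
\gamma(\Lambda)\ge\nu(\Lambda)-\frac{n}{T\bar\sigma_1}\int_0^T\|A(t)\|\,dt.
\]
\item For every $\epsilon>0$ there is $C_\epsilon$, depending only on the system and on $\epsilon$, such that every admissible $\Lambda$ is assigned by a real $T$-periodic trigonometric polynomial $K$ with
\[
\|\mathcal{K}\|_{\ell^2}\le(1+\epsilon)\nu(\Lambda)+C_\epsilon.
\]
\end{enumerate}
In particular, $\gamma(\Lambda)/\nu(\Lambda)\to1$ as $\alpha_1\to\infty$, uniformly over admissible lists.
\end{theorem}
\begin{proof}
1) Let $K$ assign $\Lambda$. Start a closed loop fundamental matrix at a unitary Schur basis of the monodromy matrix, ordered as $\Lambda$. At each time, factor it into a unitary matrix with columns $q_i(t)$ and an upper triangular matrix with positive diagonal. The $i$-th diagonal entry goes from $1$ to $e^{-\alpha_iT}$, and its logarithmic derivative is $\mathrm{Re}\,q_i^*(A-BK)q_i$. Ky Fan's inequality \cite{HJ} states that $\sum_{i\le k}|q_i^*Sq_i|\le\sum_{i\le k}\sigma_i(S)$ for orthonormal $q_i$. Since $\sigma_i(BK)\le\|K\|\sigma_i(B)$, it gives
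\[
\sum_{i\le k}\alpha_i\le\|K\|_{L^\infty}\sum_{i\le k}\bar\sigma_i+\frac kT\int_0^T\|A\|\,dt,
\]
which proves 1).

2) Replacing $A,B,K$ by $-A(-t),-B(-t),K(-t)$ inverts the monodromy matrix. It preserves controllability and the $\bar\sigma_i$. So it suffices to give the monodromy matrix the characteristic polynomial
\begin{equation}\label{target}
f(z):=\prod_i(z-e^{-\lambda_iT}).
\end{equation}
Fix a small $\epsilon$. The constants $C$ below may depend on $\epsilon$, but never on $\Lambda$.

\emph{Step 1: the intervals.} Consider the intervals $I\subset(0,T)$ of Proposition \ref{local} that also satisfy $\int_I\|B(s)-B(t)\|\,ds\le\epsilon\delta$. They form a Vitali cover of the Lebesgue points of $B$ in $(0,T)$. Choose disjoint ones $I_1,\dots,I_N$, with left ends $t_1<\dots<t_N$, that leave out a set of measure at most $\epsilon$. By continuity of the Gramian, we can take this set so small that
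\[
\textstyle\sum_pR(0,I_p)=R(0,[0\ T]).
\]
The objects of Proposition \ref{local} now carry an index $p$. Put $t_{N+1}:=t_1+T$ and
\[
F_p:=\Phi(t_{p+1},t_p),\qquad R_p:=F_pR(t_p,I_p).
\]
These data are reachable. Indeed, if $F_p\W_{p-1}+R_p\subset\W_p$ for all $p$, then $F_p\W_{p-1}=\W_p$ by dimension. So $\Phi(0,t_1)\W_0$ is $\Phi(T,0)$-invariant and contains every $R(0,I_p)$, and it must be $\R^n$.

By Proposition \ref{local}, the space $F_p^{-1}R_p$ has a basis of vectors $B_{t_p}(s_0)u_0$, with $|u_0|=1$ and Lebesgue points $s_0$ interior to $J_p^1$. Fix these bases.

Put $\beta_i:=T^{-1}\sum_ph_p\sigma_i(B(t_p))$. Singular values are $1$-Lipschitz, so
\[
\beta_i\ge(1-\epsilon)\bigl(\bar\sigma_i-\epsilon-\epsilon\|B\|_{L^\infty}/T\bigr).
\]
As $\bar\sigma_1>0$, there is $c_0$, independent of $\epsilon$, with $\sum_{i\le k}\beta_i\ge(1-c_0\epsilon)\sum_{i\le k}\bar\sigma_i$ for all $k$.

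\emph{Step 2: the expansion.} Given $\Lambda$, put $M:=\nu(\Lambda)/(1-c_0\epsilon)$. Then $\sum_{i\le k}\alpha_i\le M\sum_{i\le k}\beta_i$ for all $k$. Choose
\[
(g_1,\dots,g_n)=(M,\dots,M,g,0,\dots,0),\quad0\le g\le M,
\]
with $\sum_ig_i\beta_i=\sum_i\alpha_i$. The numbers $L_{p,i}:=\exp(g_i\sigma_i(B(t_p))h_p)$ are at least $1$ and nonincreasing in $i$. Put
\[
\Gamma_k:=\prod_p\prod_{i\le k}L_{p,i}=\exp\Bigl(T\sum_{i\le k}g_i\beta_i\Bigr).
\]
The last sum equals either $M\sum_{i\le k}\beta_i$ or $\sum_{i\le n}\alpha_i$. Since the $\alpha_i$ are nonnegative, it is at least $\sum_{i\le k}\alpha_i$, with equality for $k=n$. So \eqref{h3} holds.

Apply Proposition \ref{local} on each $J_p^2\cup J_p^3$, and put $K:=0$ elsewhere. The transition matrix from $t_p$ to $t_{p+1}$ is
\[
S_p=F_p(Id+Q_p+E_pL_pZ_p),
\]
where $(Q_p,Z_p)$ is free in the ball \eqref{ball}. Removing the first $k-1$ rank-one terms of $E_pL_pZ_p$ shows that $\sigma_k(S_p)\le CL_{p,k}$. Together with the determinant bound of Proposition \ref{local}, this gives \eqref{h1}, for every cyclic shift of the indices.

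\emph{Step 3: the choice of $Q_p$ and $Z_p$.} Apply Proposition \ref{good} with the columns of $F_pE_p$ as the $e_{p,i}$. It provides a shift, a basis vector $b$ and a monomial of degrees $n-i$ whose coefficient in $D(\Psi,b)$ is nonzero. This holds for all $(E_p)$ in the compact set defined by $\im E_p\subset R(t_p,I_p)$ and $\|E_p-\hat E_p\|\le\epsilon$. There are finitely many shifts, basis vectors and monomials, and the coefficients are continuous in $(E_p)$. So one such coefficient has modulus at least $1/C$.

Here $\xi_{p,i}$ is $L_{p,i}$ times the $i$-th row of $Z_p$. This substitution multiplies the coefficient by
\[
\prod_{p,i}L_{p,i}^{\,n-i}=\Gamma_1\cdots\Gamma_{n-1}.
\]
For polynomials of bounded degree, every coefficient is bounded by a constant times the maximum modulus on a ball of fixed radius and bounded center. Hence some point of the product of the balls \eqref{ball} satisfies \eqref{h2}.

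\emph{Step 4: the pulse.} Proposition \ref{corr} now applies with constants independent of $\Lambda$. Fix $\kappa$ small enough for these constants and for all the basis vectors. Insert in $J_1^1$ the pulse that realizes $Id+\tilde b\zeta$. The monodromy matrix becomes $\Psi(Id+\tilde b\zeta)$, and its characteristic polynomial is $f$. By \eqref{pulse},
\begin{equation}\label{bound}
\|K\|_{L^\infty}\le\max\Bigl\{\frac{1+8\epsilon}{1-c_0\epsilon}\,\nu(\Lambda),\ C\Bigr\}.
\end{equation}

\emph{Step 5: finitely many harmonics.} Let $\zeta$ vary in a small closed ball around the value just found. The gains $K_\zeta$ depend continuously on $\zeta$ in $L^\infty$ and satisfy \eqref{bound} with a larger $C$. Their characteristic polynomial $\chi(\zeta)$ is an invertible affine function of $\zeta$.

The Fej\'er means of $K_\zeta$ also satisfy \eqref{bound}. They converge to $K_\zeta$ in $L^1$, uniformly in $\zeta$. By Gronwall's inequality, the characteristic polynomial $\chi_l(\zeta)$ produced by the $l$-th mean tends uniformly to $\chi(\zeta)$. For large $l$, the continuous map
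\[
\zeta\mapsto\chi^{-1}\bigl(f+\chi(\zeta)-\chi_l(\zeta)\bigr)
\]
sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $\chi_l(\zeta)=f$. Since $\epsilon$ is arbitrarily small, 2) follows.
\end{proof}

\begin{remark}
If all the decay rates equal $\alpha$, then $\nu=n\alpha/\sum_i\bar\sigma_i$. So the best decay rate under the constraint $\|\mathcal{K}\|_{\ell^2}\le M$ is
\[
(1+o(1))\,\frac Mn\,(\bar\sigma_1+\dots+\bar\sigma_n)\qquad(M\to\infty).
\]
By Liouville's formula, no measurable $K(t)$ with the same bound, periodic or not, improves the leading term.
\end{remark}

\begin{remark}
Theorem \ref{main} bounds only the gain. It does not bound the number of harmonics, which may depend on $\Lambda$, nor the overshoot or the sensitivity of the poles. The pulse works by cancellation, so the sensitivity may be large.
\end{remark}

\subsection{The second term for one input}
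The difference $\gamma-\nu$ need not be bounded. Let $A$ and $B=b\in\R^n$ be constant, so that $\nu=\sum_i\alpha_i/|b|$. Let $\Pi$ be the orthogonal projection onto $b^\perp$, and let $A_0$ be the restriction of $\Pi A$ to $b^\perp$. We call $T$ \emph{nonresonant} if no two eigenvalues of $A_0$ differ by a nonzero integer multiple of $j\omega$. This excludes at most a discrete set of periods, and none when $n=2$.

\begin{theorem}\label{second}
Let $(A,b)$ be constant and controllable with $n\ge2$. Let $T$ be nonresonant and fix $\theta\in(0,1]$. Uniformly over admissible lists with $\alpha_n\ge\theta\alpha_1$, as $\nu:=\nu(\Lambda)\to\infty$,
\[
\gamma(\Lambda)=\nu+\frac{2}{T|b|}\log\nu+O(1).
\]
\end{theorem}
\begin{proof}
Rescaling the input, we assume $|b|=1$.

\emph{Lower bound.} Let $K$ assign $\Lambda$. Put $M:=\|K\|_{L^\infty}$ and $\Delta(t):=M-K(t)b\ge0$. Liouville's formula gives
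\[
d:=\int_0^T\Delta\,dt=T(M-\nu-\tr A).
\]
In particular $M\ge\nu+\tr A$, and it suffices to show that $d\ge2\log M-O(1)$. We may assume $d\le2\log M$. For large $\nu$ we then have $M\le2\nu$, and so $\alpha_n\ge\theta M/(2n)$.

Put $a:=\|A\|$ and fix $\delta>0$ with $a\delta<\min\{\theta/(2n),1/20\}$. Take a nonzero closed loop solution with $x(0)\perp b$, and put $\varrho:=|x|/|\Pi x|$. Then $\varrho(0)=1$ and $\frac{d}{dt}\log|\Pi x|\ge-a\varrho$. If $\varrho$ stayed below $\delta M$, the solution would decay at a rate at most $a\delta M<\alpha_n$, which is impossible. So on some interval $[s_1,s_2]$, $\varrho$ goes from $4$ to $\delta M$ and stays between these values.

With $\hat x:=x/|x|$ and $q:=-(b'\hat x)(K\hat x)$, we have
\[
\tfrac{d}{dt}\log\varrho\le2a\varrho+q.
\]
Since $Kb+2q=K(Id-2\hat x\hat x')b\le M$, we always have $q\le\Delta/2$. If $\Delta\le M/2$ and $\varrho\ge4$, then
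\[
q\le-\tfrac{15}{16}\cdot\tfrac M2+\tfrac M4\le-\tfrac M5.
\]
Put $\phi:=\log\varrho-\log(1+8a\varrho/M)$. Its derivative is that of $\log\varrho$ divided by $1+8a\varrho/M$. On $[s_1,s_2]$ we obtain
\[
\dot\phi\le\begin{cases}\Delta/2&\text{if }\Delta>M/2,\\-M/20&\text{if }\Delta\le M/2.\end{cases}
\]
In each period, the first case occupies a time at most $2d/M\le T/2$. Over a full period inside $[s_1,s_2]$, the change of $\phi$ is thus at most $d/2-MT/40<0$. Over the remaining part of a period it is at most $d/2$. Therefore
\[
d/2\ge\phi(s_2)-\phi(s_1)\ge\log M-O(1).
\]

\emph{Upper bound.} Reverse time, which preserves nonresonance, and aim at the polynomial \eqref{target}. Let $k_0>0$ be a constant to be chosen, and let $M$ be the large solution of
\[
MT=T\nu+2\log M+k_0.
\]
Then $M=\nu+\frac2T\log\nu+O(1)$. Put $\kappa:=k_0/M$ and $t_M:=(\log M)/M$. Use $K:=0$ on $[0,\kappa]$, $K:=-Mb'$ on $(\kappa,T-t_M]$ and $K:=Mb'$ on $(T-t_M,T)$. With $A_\pm:=A\pm Mbb'$, the monodromy matrix is
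\[
\Psi=e^{t_MA_-}e^{(T-t_M-\kappa)A_+}e^{\kappa A}.
\]
Its determinant is $e^{T\tr A}\Gamma$, where $\Gamma:=e^{T\nu}$.

Put $b_0:=\Pi Ab$. First order perturbation of $bb'$ shows that $A_\pm$ has a simple eigenvalue $\mu_\pm=\pm M+b'Ab+O(1/M)$, with right and left eigenvectors
\[
v_\pm=b\pm b_0/M+O(M^{-2}),\quad\psi_\pm=b'+O(1/M),
\]
where $\psi_\pm v_\pm=1$. For $\Pi_\pm:=Id-v_\pm\psi_\pm$, both $\Pi_\pm b$ and $b'\Pi_\pm$ are $O(1/M)$. So $\Pi_\pm A_\pm\Pi_\pm\to\Pi A\Pi$ and, uniformly for $s\in[0\ T]$,
\[
e^{sA_\pm}=e^{s\mu_\pm}v_\pm\psi_\pm+e^{sA_0}\Pi+o(1).
\]
In particular $e^{t_MA_-}\to\Pi$. Splitting $v_+=v_-+(v_+-v_-)$ gives
\[
e^{t_MA_-}v_+=(b+2b_0+o(1))/M.
\]
It follows that $\Psi=S+\Gamma e^{Tb'Ab}v\psi$, with
\[
S\to e^{TA_0}\Pi,\qquad v\to b+2b_0,\qquad\psi\to b'.
\]
Thus \eqref{h1} and \eqref{h3} hold with $\Gamma_1=\dots=\Gamma_n=\Gamma$.

By \eqref{adj}, $D(S+\tau v\psi,b)$ has degree at most $n-1$ in $\tau$, and its coefficients converge. We compute the limit of the coefficient of $\tau^{n-1}$ by Proposition \ref{defl} with $N=1$. Identify the quotient by $b+2b_0$ with $b^\perp$. Then $b$ becomes $-2b_0$, and the limit is a nonzero multiple of $D(e^{TA_0},b_0)$.

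The pair $(A_0,b_0)$ is controllable: if an $A_0$-invariant subspace contains $b_0$, its sum with $\R b$ is $A$-invariant. By nonresonance, $A_0$ is a polynomial in $e^{TA_0}$. So $D(e^{TA_0},b_0)\ne0$, and \eqref{h2} holds.

The limits above do not depend on $k_0$. For large $\nu$, Proposition \ref{corr} therefore applies with $C$ and $C_1$ independent of $k_0$. Insert the pulse on $[0,\kappa]$. By \eqref{pulse}, its norm is at most $4CC_1M/k_0$. Choosing $k_0:=4CC_1$ gives $\gamma(\Lambda)\le M$.
\end{proof}

\section{Illustrative examples}
\subsection{The double integrator}
The saving can be seen in closed form for $\dot x_1=x_2$, $\dot x_2=u$. Use $K:=[0\ \ M]$ during a time $s:=T-\vartheta/\sqrt M$, and $K:=[M\ \ 0]$ during the rest of the period. The monodromy matrix has determinant $e^{-Ms}$ and trace
\[
(1+e^{-Ms})\cos\vartheta-(1-e^{-Ms})\frac{\sin\vartheta}{\sqrt M}.
\]
If $T\sqrt M>\pi/2$, the trace vanishes for some $\vartheta\in(0,\pi/2)$. Both decay rates then equal
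\[
\frac{Ms}{2T}\ge\frac M2-\frac{\pi\sqrt M}{4T}.
\]
For $T=1$ and $M=100$, this exceeds $42$. A constant gain of norm $100$ gives at most $10$, and no gain of that norm gives more than $50$. By Theorem \ref{second}, the best decay rate for large $M$ is $M/2-T^{-1}\log M+O(1)$.

\subsection{Comparison with the Sylvester design}
The plant of \cite[Section IV]{RD} has $T=1$ and $B=[b_{11}\ \ 0]'$, where $b_{11}(t)=1+2\cos4\pi t+4\sin12\pi t$. It is controllable. Indeed, $B'\psi=0$ forces $\psi_1=0$ and $a_{21}\psi_2=0$, and then $\psi=0$ because $a_{21}\not\equiv0$. Theorem \ref{main} gives
\[
\gamma(\Lambda)\sim\frac{\alpha_1+\alpha_2}{\bar\sigma_1},\qquad\bar\sigma_1=\int_0^1|b_{11}|\,dt.
\]
Pairing $b_{11}$ with the sign of $\sin12\pi t$ shows that $\bar\sigma_1\ge8/\pi$. So a gain of norm at most $0.4(\alpha_1+\alpha_2)$ suffices for all large decay rates.

The explicit parameter of \cite[Theorem 5]{RD} can be far from optimal. Take $n=1$ and $A=0$, with $B=1$ on the first half of the period and $B=0$ on the second. For the pole $-\alpha$, that parameter is $G=B$, and the Sylvester equation $\dot P=\alpha P-B$ gives
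\[
P(t)=\int_t^\infty e^{-\alpha(s-t)}B(s)\,ds.
\]
Since $P(T/2)\le e^{-\alpha T/2}/\alpha$, the gain $GP^{-1}$ has norm at least $\alpha e^{\alpha T/2}$. The least gain is $2\alpha$.

\subsection{Open questions}
For poles on both sides of the imaginary axis, the lower bound of Theorem \ref{main} holds, with the same proof, when the $\alpha_i$ are the ordered values of $|\mathrm{Re}\,\lambda_i|$. We have not proved that it is sharp there, because Step 2 uses a single sign. We also do not know the second term for resonant periods, for several inputs or for time-varying plants.

\section{Conclusion}
For controllable LTP systems and poles in the closed left half plane, the least harmonic gain has been determined to first order in the decay rates. The only obstructions at this order are the rates at which the input can contract volumes of dimensions $1$ to $n$. For constant single-input plants with $n\ge2$, nonresonant periods and comparable decay rates, sharing the contraction among the modes costs an additional $2\log\nu/(T|b|)$, up to a bounded term.

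\end{document}
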